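# An entropy criterion for identifying synergy in long hybrid SMART-MRT studies with treatment-dependent eligibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hybrid SMART-MRT, the slowly adapted component often changes when a participant is eligible for the rapidly randomized prompts. Conditioning on eligibility and averaging over it can then both indicate synergy although nobody's response to a prompt has changed. To isolate such a change, one must compare prompt effects for the same participant at decision points that are eligible under both regimes. Principal-stratum effects of this kind are usually identified through untestable assumptions. We show when a long micro-randomized series can replace those assumptions. Suppose that outcomes are bounded, that the two eligibility patterns overlap with probability tending to one, and that within each regime the *observed* effect scores follow a participant-specific trend in a fixed basis plus short-memory noise. Then, whatever the dependence between regimes, the effect becomes identified as the number $T$ of decision points grows, provided that eligibility has entropy $o(T)$. For regimes that differ in the first stage, with eligibility probabilities bounded away from zero, this entropy condition is also necessary in the worst case. With $n$ participants, guaranteed overlap and at most $\nu\in[1,T]$ spells of eligibility on average, the minimax error for a time-constant summary has order $n^{-1/2}+(\nu/T)^{1/2}$. We give a finite-sample confidence interval that attains this rate and keeps its coverage when the trend model is false.

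## 1. Introduction

Many behavioral interventions combine human support, adjusted every few weeks, with digital prompts that can be adjusted several times a day. A hybrid SMART-MRT studies both components at once. A sequential multiple assignment randomized trial (SMART) assigns the slow component, and a micro-randomized trial (MRT) assigns the prompts (Nahum-Shani et al., 2023). A main reason to run the two together is to learn whether the slow component makes the prompts work better.

Li, Nahum-Shani and Dempsey (2026) formalized such synergistic effects by comparing the proximal effect of a prompt across the dynamic treatment regimes embedded in the SMART. They also pointed out an obstacle. Prompts are randomized only when a participant is eligible, and the slow component can affect eligibility. The standard MRT analysis conditions on eligibility (Boruvka et al., 2018), so a comparison across regimes conditions on a post-treatment variable. This paper asks when the resulting selection bias can be overcome using only the randomization and properties of the observed data.

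### 1.1. The M-Bridge Study and Existing Approaches

The M-Bridge study, analyzed by Li, Nahum-Shani and Dempsey (2026), shows how the problem arises. College students received an initial alcohol intervention either early or late, along with randomized prompts to monitor their drinking. The prompts stopped once a student was classified as a heavy drinker. The students still being prompted may therefore differ between the early and late arms. The authors respond by averaging over eligibility. This gives a valid total effect, which combines two things: changes in how well a prompt works, and changes in who can be prompted and when.

Separating the two leads to principal stratification (Frangakis and Rubin, 2002). With one outcome per participant, effects among the always eligible are in general only bounded (Zhang and Rubin, 2003; Lee, 2009). Optimal transport provides general methods for such bounds (Ji, Lei and Spector, 2023; Ober-Reynolds, 2023). Point identification uses assumptions such as monotonicity with principal ignorability (Ding and Lu, 2017), or a substitution variable (Wang, Zhou and Richardson, 2017). Recent work on longitudinal outcomes truncated by death studies time-indexed survivor strata (Barnatchez et al., 2026) and estimands for the whole population (Zhao, Stensrud and Wang, 2026).

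The dropout literature offers a simple estimator: fit a line to each participant and average the fits (Wu and Bailey, 1989). Its usual justification assumes that dropout depends on the outcomes only through the participant's random coefficients (Little, 1995). Goodness of fit cannot in general verify assumptions about a missingness mechanism (Molenberghs et al., 2008).

Three questions remain. (1) Can repeated randomization identify synergy among the always eligible without any assumption linking the two regimes? (2) For which eligibility processes is this possible? (3) Can inference exploit it and still be valid when it fails? To our knowledge, these questions have not been answered.

### 1.2. Our Contributions

All results assume bounded outcomes and known randomization probabilities bounded away from zero and one. We make four contributions.

First, we bound the identification error for synergy at jointly eligible decision points (Theorem 1). Apart from overlap, the only condition is that the observed effect scores follow a participant-specific trend plus short-memory noise. Participants may differ arbitrarily in their trend coefficients. Eligibility under one regime may depend arbitrarily on the past, present and future potential outcomes under the other.

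Second, we prove a lower bound for regimes that differ in the first stage and for *every* pair of eligibility laws with eligibility probabilities bounded away from zero (Theorem 2). When the trend model holds, the two bounds match up to constant factors, a term of order $T^{-1/2}$, and the probability of poor overlap. If that probability vanishes, the worst-case error vanishes exactly when eligibility has entropy $o(T)$ (Corollary 1).

Third, we bound the cost of conditioning on eligibility when the scores have short memory around a common trend (Theorem 3). The squared selection biases, weighted by stratum size and *summed* over all decision points, are at most a constant times the expected number of eligibility spells. If eligibility is lost at most once and never regained, this sum is bounded however long the study lasts.

Fourth, we construct a confidence interval whose coverage needs no model for effects or eligibility (Theorem 4). Under the trend model with guaranteed overlap, its length has order $n^{-1/2}+(\nu/T)^{1/2}$. This rate cannot be improved, even for a time-constant summary (Theorem 5).

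The guiding idea is Furstenberg's (1967) theorem that a stationary process of zero entropy is independent of an i.i.d. process under every stationary coupling. In a hybrid trial, one arm reveals the *law* of the unobserved selection that acts on the other arm. If that law has little entropy, no coupling lets the selection track fast noise. Our finite-sample arguments use the information bound of Russo and Zou (2020) and classical martingale tools, credited where they appear.

Section 2 defines the estimand and Section 3 studies its identification. Section 4 returns to the conditional analysis, Section 5 treats inference, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Study Design and Notation

We observe $n$ independent and identically distributed participants in a two-stage hybrid SMART-MRT. We compare two embedded regimes, $\bar d=(d_1,d_2)$ and $\bar d'=(d_1',d_2')$. The decision points $t=1,\dots,T$ form the analysis window, which may be the whole study or part of it.

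At time $t$, let $H_t$ be the history just before the prompt $A_t\in\{0,1\}$, and let $Y_{t+1}$ be the proximal outcome. The eligibility indicator $I_t$ is a function of $H_t$. When $I_t=1$, the prompt is randomized with a known probability $p_t=p_t(H_t)$.

A *pattern* is a vector $i\in\{0,1\}^T$. A *spell* is a maximal run of ones, and $N(i)$ is the number of spells. Products of sequences are taken coordinatewise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbb P_n$ for the sample mean.

### 2.2. Potential Outcomes

Each regime defines a *world*. This consists of the record $O$ that a participant would produce under that regime, with prompts randomized as in the protocol, together with the following potential outcomes. When $I_t=1$, let $Y_{t+1}(1)$ and $Y_{t+1}(0)$ be the outcomes under the two values of the current prompt, with earlier prompts left as they are in that world. The individual prompt effect is
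$$\tau_t=Y_{t+1}(1)-Y_{t+1}(0).$$
When $I_t=0$, we set these quantities to zero. Unprimed symbols refer to $\bar d$ and primed symbols to $\bar d'$. The patterns $I=(I_1,\dots,I_T)$ and $I'$ have laws $Q$ and $Q'$.

**Assumption 1** (Design). The following hold in each world.

- (a) When $I_t=1$, both potential outcomes lie in $[0,1]$ and $Y_{t+1}=Y_{t+1}(A_t)$.
- (b) When $I_t=1$, the conditional probability of $A_t=1$ given $H_t$ and $\{Y_{s+1}(0),Y_{s+1}(1)\}_{s\le t}$ is $p_t\in[\rho,1-\rho]$, where $\rho>0$.
- (c) There is a known weight $W\in[0,\bar w]$ with $\mathbb E\{Wg(O^{\rm obs})\}=\mathbb E\,g(O)$ for all bounded $g$, where $O^{\rm obs}$ is the observed record.

Parts (b) and (c) are supplied by the two randomizations, with $W$ the usual inverse-probability SMART weight. A *causal model* is any joint law of the two worlds that satisfies Assumption 1. It is natural to draw the prompts in both worlds from the same random numbers. Our results hold with or without that convention.

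Put $L=1/(2\rho)\ge1$ and define the *effect score*
$$D_t=I_t\,\frac{(A_t-p_t)(Y_{t+1}-1/2)}{p_t(1-p_t)},$$
read as zero when $I_t=0$. Then $|D_t|\le L$. Checking the cases $A_t=1$ and $A_t=0$ gives
$$z_t:=D_t-I_t\tau_t=I_t(A_t-p_t)\left\{\frac{Y_{t+1}(1)-1/2}{p_t}+\frac{Y_{t+1}(0)-1/2}{1-p_t}\right\}.\tag{1}$$
By Assumption 1, $z$ is a martingale difference sequence with $|z_t|\le L$. The laws of $(I,D)$ and $(I',D')$ are identified, but their joint law is not.

### 2.3. Causal Estimands

We say there is *no synergy* if $\tau_t=\tau_t'$ whenever $I_t=I_t'=1$. Existing analyses use one of two contrasts:

- **Averaged over eligibility:** $\mathbb E(I_t\tau_t)-\mathbb E(I_t'\tau_t')$.
- **Conditional on eligibility:** $\delta_t-\delta_t'$, where $\delta_t=\mathbb E(\tau_t\mid I_t=1)$.

Both can be nonzero when there is no synergy.

**Example 1.** Half of the participants have prompt effect $1$ at every eligible time under both regimes. The others have effect $0$. Under $\bar d$, everyone stays eligible. Under $\bar d'$, the responsive half becomes ineligible after time $T/2$. There is no synergy, yet both contrasts equal $1/2$ at every $t>T/2$.

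We therefore compare each participant's prompt effects on the jointly eligible pattern $II'$. To describe variation over time, fix a basis $f_t\in[-1,1]^K$ whose first entry is $1$, such as $f_t=(1,t/T)^\top$. Fix also $\omega>0$. For a pattern $i$ and $x\in\mathbb R^T$, define the least-squares fit
$$G(i)=\frac1T\sum_t i_tf_tf_t^\top,\qquad c_i(x)=G(i)^{-1}\frac1T\sum_t i_tf_tx_t,$$
when the smallest eigenvalue of $G(i)$ is at least $\omega$. Otherwise put $c_i(x)=0$. Orthogonal projection does not increase norms, so
$$\|c_i(x)\|\le\|x\|/\sqrt{\omega T}.\tag{2}$$
Our estimand is
$$\theta=\mathbb E(B-B'),\qquad B=c_{II'}(\tau),\quad B'=c_{II'}(\tau').\tag{3}$$

The vector $B-B'$ is the participant's own synergy. For $f_t=1$, it is the mean of $\tau_t-\tau'_t$ over the participant's jointly eligible decision points, provided there are at least $\omega T$ of them. Definition (3) assumes no model, and $\theta=0$ whenever there is no synergy.

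To quantify overlap, fix a set $\mathcal A$ of patterns such that $G(ii')$ has smallest eigenvalue at least $\omega$ for all $i,i'\in\mathcal A$. Let
$$\pi=Q(\mathcal A^c)+Q'(\mathcal A^c).$$
This number is identified. For $f_t=1$, the set $\mathcal A$ can consist of all patterns with at least $(1+\omega)T/2$ ones. When eligibility is lost permanently, it can consist of the patterns that remain eligible through a sufficiently long initial period.

## 3. Identification

The observable counterpart of $B$ is the fit of a participant's scores on that participant's own eligible times. Define
$$\hat\xi=c_I(D),\qquad \hat\xi'=c_{I'}(D'),\qquad \beta=\mathbb E\hat\xi-\mathbb E\hat\xi'.$$
The vector $\beta$ is identified. By (2), each of $B,B',\hat\xi,\hat\xi'$ has norm at most $R:=L/\sqrt\omega$.

### 3.1. Modeling Assumptions

A sequence $u_1,\dots,u_T$ has *memory at most $\kappa$* if it is adapted to some filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_T$ and there are constants $m_j$ with
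$$|\mathbb E(u_t\mid\mathcal G_{t-j})|\le m_j\quad(0\le j\le t),\qquad \sum_{j=0}^Tm_j\le\kappa.$$
This is a bounded version of the mixingale condition of McLeish (1975).

**Assumption 2** (Individual trends). For each regime separately, the law of $(I,D)$ can be realized on a probability space on which
$$D_t=I_tf_t^\top\xi+u_t+v_t .$$
Here $\xi$ is a random vector, $u$ has memory at most $\kappa$, and $T^{-1}\sum_t\mathbb E|v_t|\le r$.

Assumption 2 is a property of the observed-data law. The vector $\xi$ need not have a causal meaning, and nothing relates it to $\xi'$. The remainder $r$ allows for lack of fit.

**Example 2.** Suppose $\mathbb E(D_t\mid\xi,H_t)=I_tf_t^\top\xi$ for a latent vector $\xi$ with any distribution. With $f_t=(1,t/T)^\top$, each participant has an individual responsiveness and an individual rate of habituation. Then $u_t=D_t-I_tf_t^\top\xi$ is a martingale difference sequence, and Assumption 2 holds with $\kappa=2L$ and $r=0$. Outcome levels and eligibility may depend in any way on $\xi$, earlier outcomes and earlier prompts. Effects may also be moderated by transient states: $\kappa$ stays bounded if $|\mathbb E(u_t\mid\xi,H_{t-j})|$ decays geometrically in $j$, uniformly over times and histories.

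### 3.2. How Much Selection an Eligibility Law Permits

Let $\varepsilon$ be uniform on $\{-1,1\}^T$. Define
$$b(Q)=\frac1T\max\mathbb E\langle I,\varepsilon\rangle,\qquad h(Q)=-\frac1T\sum_iQ(i)\log Q(i),$$
where the maximum is over all couplings of $I\sim Q$ with $\varepsilon$. Thus $b(Q)$ measures how well a pattern with law $Q$ can pick out favorable noise, even with full knowledge of the future. It equals $1/2$ minus Ornstein's transport distance between $Q$ and fair coin tossing. The quantity $h(Q)$ is the entropy per decision point.

**Proposition 1.** *For every law $Q$ on patterns and $I\sim Q$,*
$$\frac{h(Q)^2}{2}\le b(Q)\le\min\left\{\sqrt{\frac{h(Q)}2},\ \sqrt{\frac{8\,\mathbb EN(I)}T}\right\}.$$

If there is at most one spell, then $b(Q)\le\sqrt{8/T}$. If eligibility is drawn independently at each time with a fixed probability in $(0,1)$, then $b(Q)$ stays bounded away from zero.

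### 3.3. Main Results

**Theorem 1** (Upper bound). *Under Assumptions 1 and 2, for any dependence between the two worlds,*
$$\|\theta-\beta\|\le\mathbb E\|B-\hat\xi\|+\mathbb E\|B'-\hat\xi'\|\le\Delta,$$
*where*
$$\Delta=\frac K\omega\left[6(\kappa+L)\left\{b(Q)+b(Q')+\frac2{\sqrt T}\right\}+4r\right]+4R\pi .$$

The second inequality is a statement about individuals. Although $B$ is defined through both worlds, one participant's record determines it up to mean error $\Delta$. The next theorem shows that $b$ is the right measure of eligibility.

**Theorem 2** (Lower bound). *Suppose $d_1\ne d_1'$. Let $Q$ and $Q'$ be any laws under which every decision point is eligible with probability at least $q>0$. There are two causal models with these eligibility laws and the same observed-data law, satisfying Assumption 2 with $\kappa=L$ and $r=0$, such that the first has no synergy and the second has*
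$$\|\theta\|\ge\frac{q\max\{b(Q),b(Q')\}-\pi}{2K}-\frac1{2\sqrt{\omega T}}.$$
*In both models, outcomes are binary and a prompt affects only its own proximal outcome.*

For given eligibility laws, define the *ambiguity* as the supremum of $\|\theta_1-\theta_2\|$ over pairs of causal models that have those eligibility laws, share an observed-data law and satisfy Assumption 2.

**Corollary 1** (Entropy criterion). *Consider eligibility laws $Q_T,Q'_T$ in the setting of Theorem 2 as $T\to\infty$. Keep $K,\omega,\rho,q$ and $\kappa\ge L$ fixed, and let $r\to0$ and $\pi\to0$. The ambiguity tends to zero if and only if*
$$h(Q_T)+h(Q_T')\to0.$$
*In that case $\|\theta-\beta\|\to0$ uniformly over these causal models.*

Ruling out carryover would not change the criterion, because the models in Theorem 2 have none. Nor does monotonicity remove the obstruction: when $\bar d$ keeps everyone eligible, both models satisfy $I'\le I$.

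The two stages of a hybrid design can also reveal individual synergy.

**Corollary 2** (Individual synergy). *Suppose Assumptions 1 and 2 hold, $d_1=d'_1$, and the two worlds share their first-stage record $X$. For every bounded $\mathbb R^K$-valued function $g$,*
$$\mathbb E\big\|(B-B')-\{\hat\xi-g(X)\}\big\|\le\Delta+\mathbb E\|\hat\xi'-g(X)\|.$$

The last term is a prediction error that can be estimated from the participants who follow $\bar d'$. Suppose that first-stage micro-randomization predicts their second-stage fits well and that $\Delta$ is small. Then, for participants who follow $\bar d$, the observable $\hat\xi-g(X)$ approximates individual synergy with small mean error.

**Remark 1** (Fast eligibility shared by both regimes). Eligibility may have a fast cause, such as driving, that the regime is known not to affect. Suppose $I=CJ$ and $I'=CJ'$ for a common pattern $C$. Then $II'=IJ'=I'J$. The proof of Theorem 1 applies with $b$ evaluated at the laws of $J$ and $J'$, whatever the entropy of $C$. This extension does use an assumption linking the worlds.

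**Remark 2** (Other selection variables and outcomes). The indicator $I_t$ may also encode survival, continued participation or a value of a post-treatment moderator. Further, our upper bounds use only that $|\tau_t|\le1$, that $|D_t|\le LI_t$, and that $z$ is a martingale difference sequence bounded by $L$. They therefore hold with $\tau_t=D_t=I_tY_{t+1}$. This gives the same results for the effect of the regime on the outcome itself at jointly eligible times, with Assumption 2 now imposed on the outcomes.

## 4. Conditioning on Eligibility

Example 1 relies on persistent differences in responsiveness. When the observed scores show no such differences, the conditional analysis is nearly correct at most decision points, for an arbitrary common time trend. Let
$$s_t=P(I_t=I_t'=1),\qquad \vartheta_t=\mathbb E(\tau_t-\tau_t'\mid I_t=I_t'=1).$$
Conditional means given null events are set to zero.

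**Theorem 3** (Total selection bias). *Suppose Assumption 1 holds and that $(D_t-I_t\delta_t)_t$ and $(D'_t-I'_t\delta'_t)_t$ each have memory at most $\kappa$. If $\mathbb EN(I)\le\nu$ and $\mathbb EN(I')\le\nu$, where $\nu\ge1$, then*
$$\sum_{t=1}^Ts_t^2\{\vartheta_t-(\delta_t-\delta_t')\}^2\le196(\kappa+L)^2\,\nu.$$
*If $d_1\neq d_1'$, $p_t=1/2$, $T\ge2$ and $\nu\le T$, there is such a model with $\kappa=L=1$ in which the sum is at least $\nu/36$.*

The upper bound does not involve $T$. Suppose there is at most one spell and $s_t$ is bounded below. Then only $O(\eta^{-2})$ decision points can have a bias larger than $\eta$.

This cannot be seen one decision point at a time. Let $I\equiv1$, and let the effects in both worlds be independent fair signs. Fix any time $t_0$, and let eligibility under $\bar d'$ end just before $t_0$ exactly when $\tau_{t_0}=-1$. Then $\vartheta_{t_0}=1$, while $\delta_{t_0}=\delta'_{t_0}=0$. Any chosen decision point can thus be badly biased, but only a bounded number can be at once.

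## 5. Estimation and Inference

The procedure has two steps. The first estimates $\beta$, and the second uses each participant's residuals to bound $\theta-\beta$.

**Step 1: Averaging individual fits.** Compute $\hat\xi$ from each observed record and put
$$\hat\beta=\mathbb P_n\{(W-W')\hat\xi\}.$$
This is the classical average of individual regressions, applied to effect scores with SMART weights.

**Step 2: Bounding selection.** For $\lambda>0$ and $x\in\mathbb R^T$, let
$$\Phi_\lambda(x)=\max_{i\in\{0,1\}^T}\{|\langle i,x\rangle|-\lambda N(i)\}.$$
This is a form of truncated variation (Łochowski, 2013). A two-state dynamic program for each sign computes it in $O(T)$ operations. Let $f^{(k)}=(f_{tk})_t$, and let $\hat e_t=D_t-I_tf_t^\top\hat\xi$ be the residuals. For a record with $I\in\mathcal A$, put
$$\Psi=\min\left[4R,\ \frac1{\omega T}\left\{\sum_{k=1}^K\Phi_\lambda(f^{(k)}\hat e)+2K\lambda N(I)\right\}\right].$$
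For other records, put $\Psi=4R$. For a fixed unit vector $a\in\mathbb R^K$, the interval is $a^\top\hat\beta\pm\hat\Gamma$, where
$$\hat\Gamma=\mathbb P_n\{(W+W')\Psi\}+\frac{4KL^2}{\omega\lambda}+10\bar wR\sqrt{\frac{\log(2/\alpha)}{2n}}.\tag{4}$$

**Theorem 4** (Coverage and precision).

*(a) Under Assumption 1 alone, for every $n$, $T$ and fixed $\lambda>0$, the interval covers $a^\top\theta$ with probability at least $1-\alpha$.*

*(b) Suppose also that Assumption 2 holds and that $\mathbb EN(I),\mathbb EN(I')\le\nu$, where $\nu\ge1$. With $\lambda=\sqrt{T/\nu}$,*
$$\mathbb E\|\hat\beta-\theta\|+\mathbb E\hat\Gamma\le C\left(\frac1{\sqrt n}+\sqrt{\frac\nu T}+r+\pi\right),$$
*where $C$ depends only on $K,\omega,\rho,\kappa,\bar w$ and $\alpha$.*

The interval does not use $\kappa$ or $r$. A poor basis or a poor guess for $\nu$ affects only its length.

**Theorem 5** (Optimality). *Let $d_1\ne d_1'$, $f_t=1$, $p_t=\omega=1/2$, $T\ge2$ and $1\le\nu\le T$. Let $\mathcal A$ consist of the patterns that equal one up to time $\lceil T/2\rceil$. Consider the causal models with $\pi=0$ and $\mathbb EN(I),\mathbb EN(I')\le\nu$ that satisfy Assumption 2 with $\kappa=1$ and $r=0$. Over this class, every estimator of $\theta$ has worst-case mean absolute error at least*
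$$c_0\left(n^{-1/2}+\sqrt{\nu/T}\right),$$
*where $c_0>0$ is universal. The same bound holds for the worst-case expected length of any interval with coverage at least $3/4$ on the class.*

## 6. Discussion

When eligibility patterns overlap and the observed scores follow individual trends, the entropy of eligibility decides whether a long study is guaranteed to identify synergy. Eligibility that is reviewed at occasional checkpoints, or lost once, has few spells and permits little selection of favorable occasions. Eligibility with a positive entropy rate can hide an effect of constant size, however many participants and decision points there are. This matters for design because investigators often write the eligibility rule. Recruiting more participants reduces the first term in Theorem 5. The second depends only on the number of decision points per spell.

The results have limits. First, they are informative only for long series. M-Bridge had four decision points, so it motivates the question but would not benefit from these bounds. Designs with daily or more frequent prompts are the intended setting. Second, the constants in (4) are conservative, and we have not studied the interval numerically. Third, if eligibility is lost permanently, the basis must capture individual trends well for the interval to be short. Fourth, the necessity in Corollary 1 is a worst-case statement, and particular outcome laws may allow identification despite a positive entropy rate. Finally, we have treated proximal outcomes only.

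## Appendix A. Auxiliary Lemmas

Below, the martingale difference property refers to a sequence's own natural filtration, so it depends only on the law of that sequence. Random patterns may depend on the sequence arbitrarily.

**Lemma A.1.** *Let $\varepsilon$ be uniform on $\{-1,1\}^T$, and let $w$ be a bounded random vector on the same space. On an extension of the space, there is a uniform $\varepsilon^*$ with*
$$\mathbb E\langle w,\varepsilon^*\rangle\ge\tfrac12\{\mathbb E|\langle w,\varepsilon\rangle|-\|\mathbb Ew\|\}.$$

*Proof.* Let $S\in\{-1,1\}$ be the sign of $\langle w,\varepsilon\rangle$, with $S=1$ at zero. Let $\zeta$ be an independent copy of $-S\varepsilon$. According to an independent fair coin, set $\varepsilon^*=S\varepsilon$ or $\varepsilon^*=\zeta$. For each sign vector $x$,
$$P(\varepsilon^*=x)=\tfrac12P(S\varepsilon\in\{x,-x\})=\tfrac12P(\varepsilon\in\{x,-x\})=2^{-T}.$$
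Moreover,
$$2\,\mathbb E\langle w,\varepsilon^*\rangle=\mathbb E|\langle w,\varepsilon\rangle|-\langle\mathbb Ew,\mathbb E(S\varepsilon)\rangle.$$
The coordinates of $\varepsilon$ are orthonormal, so Bessel's inequality gives $\|\mathbb E(S\varepsilon)\|\le1$. ∎

**Lemma A.2.** *Let $x$ be a martingale difference sequence with $|x_t|\le a$, and let $J$ be a random pattern with law $Q$. Then*
$$\mathbb E|\langle J,x\rangle|\le a\{2Tb(Q)+\sqrt T\}.$$

*Proof.* Assume $a=1$. We use a classical comparison of bounded martingale differences with random signs; see Kwapień and Woyczyński (1992) for such comparisons. Given $(J,x)$, draw independent signs $\varepsilon_t$ with means $x_t$. For each nonempty set $U$ of times,
$$\mathbb E\prod_{t\in U}\varepsilon_t=\mathbb E\prod_{t\in U}x_t=0,$$
by conditioning on the coordinates of $x$ before the last time in $U$. Hence $\varepsilon$ is uniform. Jensen's inequality gives $\mathbb E|\langle J,x\rangle|\le\mathbb E|\langle J,\varepsilon\rangle|$. Now apply Lemma A.1 with $w=J$, using $\mathbb E\langle J,\varepsilon^*\rangle\le Tb(Q)$ and $\|\mathbb EJ\|\le\sqrt T$. ∎

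**Lemma A.3.** *Let $x$ be a martingale difference sequence with $\mathbb E\|x\|^2\le\sigma^2$. Then $\mathbb E\Phi_\lambda(x)\le2\sigma^2/\lambda$. Consequently, every random pattern $J$ satisfies*
$$\mathbb E|\langle J,x\rangle|\le\sigma\sqrt{8\,\mathbb EN(J)}.$$

*Proof.* This is the stopping argument behind martingale jump inequalities (Pisier and Xu, 1988). Put $M_t=\sum_{s\le t}x_s$ and $t_0=0$. Let $t_{l+1}$ be the first $t>t_l$ with $|M_t-M_{t_l}|\ge\lambda/2$, or $\infty$ if there is none. Set $\tilde M_t=M_{t_l}$ for $t_l\le t<t_{l+1}$, so that $|M_t-\tilde M_t|<\lambda/2$.

A spell $\{s+1,\dots,t\}$ contributes at most $|\tilde M_t-\tilde M_s|+\lambda$ to $|\langle i,x\rangle|$. Thus $\Phi_\lambda(x)$ is at most the total variation of $\tilde M$. Each jump of $\tilde M$ has size at least $\lambda/2$, so
$$\Phi_\lambda(x)\le\frac2\lambda\sum_l(M_{t_{l+1}\wedge T}-M_{t_l\wedge T})^2.$$
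By optional sampling, the sum has expectation $\mathbb EM_T^2\le\sigma^2$. For the second claim, minimize $2\sigma^2/\lambda+\lambda\mathbb EN(J)$ over $\lambda$. ∎

**Lemma A.4.** *A sequence $u$ with memory at most $\kappa$ can be written as*
$$u=\sum_{j=0}^{T-1}x^{(j)}+y.$$
*Here each $x^{(j)}$ is a martingale difference sequence bounded by a constant $a_j$, with $\sum_ja_j\le2\kappa$ and $\sum_t|y_t|\le\kappa$. Under Assumption 2, any causal model can be extended to carry $\xi,u,v$ and this decomposition.*

*Proof.* Put $y_t=\mathbb E(u_t\mid\mathcal G_0)$. For $t>j$, put
$$x_t^{(j)}=\mathbb E(u_t\mid\mathcal G_{t-j})-\mathbb E(u_t\mid\mathcal G_{t-j-1}),$$
and put $x^{(j)}_t=0$ otherwise. The sum telescopes, and $x^{(j)}$ is a martingale difference sequence. The bounds hold with $a_j=m_j+m_{j+1}$, and $|y_t|\le m_t$.

For the last claim, take the conditional law of $(\xi,v,y,x^{(0)},\dots,x^{(T-1)})$ given $(I,D)$ on the space in Assumption 2. Draw from this law given the value of $(I,D)$ in the causal model. The joint law of these variables with $(I,D)$ is preserved, and so are all the stated properties. ∎

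## Appendix B. Proof of Proposition 1

The bound involving $N(I)$ follows from Lemma A.3 with $x=\varepsilon$.

For the entropy upper bound we follow Russo and Zou (2020). Let $V_i=\sum_t(i_t-1/2)\varepsilon_t$, so that $\mathbb Ee^{sV_i}\le e^{s^2T/8}$ for $s>0$. Under any coupling,
$$sV_I+\log Q(I)\le\log\sum_iQ(i)e^{sV_i}.$$
Taking expectations and applying Jensen's inequality gives
$$s\,\mathbb E\langle I,\varepsilon\rangle-Th(Q)\le s^2T/8.$$
Hence $b(Q)\le h(Q)/s+s/8$ for all $s>0$, and so $b(Q)\le\sqrt{h(Q)/2}$.

For the lower bound, let $U_1,\dots,U_T$ be independent uniform variables on $[0,1]$. Generate $I\sim Q$ sequentially by $I_t=1\{U_t\le g_t\}$, where $g_t=Q(I_t=1\mid I_1,\dots,I_{t-1})$. Set $\varepsilon_t=1$ if $U_t\le1/2$, and $\varepsilon_t=-1$ otherwise. Then $\mathbb E(I_t\varepsilon_t)=\mathbb E\min(g_t,1-g_t)$.

For $x\le1/2$, the entropy of a Bernoulli$(x)$ variable is at most $x\log(e/x)\le\sqrt{2x}$. The chain rule and Jensen's inequality now give
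$$h(Q)\le\frac1T\sum_t\mathbb E\sqrt{2\min(g_t,1-g_t)}\le\sqrt{2b(Q)}.\qquad∎$$

## Appendix C. Identification Results

### C.1. Proof of Theorem 1

Extend the causal model as in Lemma A.4. Put $e_t=D_t-I_tf_t^\top\xi=u_t+v_t$. By (1), $I_t(\tau_t-f_t^\top\xi)=e_t-z_t$.

Let $\mathcal E=\{I\in\mathcal A,\ I'\in\mathcal A\}$, so that $P(\mathcal E^c)\le\pi$. On $\mathcal E$,
$$B-\xi=G(II')^{-1}\frac1T\sum_tI'_tf_t(e_t-z_t),\qquad \hat\xi-\xi=G(I)^{-1}\frac1T\sum_tf_te_t.\tag{5}$$
The second identity needs only $I\in\mathcal A$. Both inverse matrices have operator norm at most $1/\omega$.

Multiplication by $f^{(k)}$ preserves the martingale difference property and does not increase bounds. Apply Lemma A.2, with $J=I'$, to $f^{(k)}z$ and to each $f^{(k)}x^{(j)}$. Bounding the terms in $y$ and $v$ by their absolute values gives
$$\mathbb E\Big|\sum_tI'_tf_{tk}(e_t-z_t)\Big|\le(2\kappa+L)\{2Tb(Q')+\sqrt T\}+\kappa+rT.\tag{6}$$
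Orthogonality of martingale differences gives
$$\mathbb E\Big|\sum_tf_{tk}e_t\Big|\le2\kappa\sqrt T+\kappa+rT.\tag{7}$$

Subtract the identities in (5), and sum (6) and (7) over $k$. On $\mathcal E^c$, use $\|B-\hat\xi\|\le2R$. This yields
$$\mathbb E\|B-\hat\xi\|\le\frac K\omega\left[6(\kappa+L)\{b(Q')+T^{-1/2}\}+2r\right]+2R\pi.$$
Exchange the worlds and add the two bounds to obtain $\Delta$. Finally, $\theta-\beta=\mathbb E(B-\hat\xi)-\mathbb E(B'-\hat\xi')$. ∎

### C.2. Proof of Theorem 2

From a random pattern $I$ and a random sign vector $\varepsilon$, build a *sign world* as follows. At eligible times, set
$$Y_{t+1}(1)=\frac{1+\varepsilon_t}2,\qquad Y_{t+1}(0)=\frac{1-\varepsilon_t}2,$$
so that $\tau_t=\varepsilon_t$. Outcomes at other times are zero. There are no other covariates, and the second-stage option has no effect. Prompts follow the protocol, using random numbers independent of all patterns and signs.

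Suppose $\varepsilon$ is uniform and independent of $I$. Then the law of the record depends only on $Q$. Also, $D$ is a martingale difference sequence bounded by $L$, so Assumption 2 holds with $\xi=0$, $v=0$ and $\kappa=L$. Because $d_1\ne d_1'$, we may assign one sign world to each first-stage option and couple the two freely. The coupling does not affect the observed-data law.

For the first model, take $I$, $I'$ and a uniform $\varepsilon$ independent, and use $\varepsilon$ in both worlds. There is no synergy.

For the second model, assume by symmetry that $b(Q')\ge b(Q)$. Couple $I'$ with a uniform sign vector so as to attain $b(Q')$, and draw $I\sim Q$ independently. Multiply coordinate $t$ of the sign vector by an independent sign with mean $q/P(I_t=1)$. The resulting vector $\varepsilon$ is uniform and independent of $I$, and
$$\frac1T\mathbb E\langle II',\varepsilon\rangle=q\,b(Q').$$

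Write the $k$th coordinate of $c_{II'}(x)$ as $\langle w^{(k)},x\rangle$. By (2), $\|w^{(k)}\|\le(\omega T)^{-1/2}$. Since $f_{t1}=1$, the first normal equation on $\mathcal E$ is
$$\frac1T\langle II',\varepsilon\rangle=\sum_kG(II')_{1k}\langle w^{(k)},\varepsilon\rangle.$$
The entries of $G(II')$ are at most $1$ in absolute value, and the left side is always at most $1$. Therefore some $k$ satisfies
$$\mathbb E|\langle w^{(k)},\varepsilon\rangle|\ge\{q\,b(Q')-\pi\}/K.$$

Apply Lemma A.1 to $w^{(k)}$ conditionally on each value of $I$. We obtain $\varepsilon^*$, uniform and independent of $I$, with
$$\mathbb E\langle w^{(k)},\varepsilon^*\rangle\ge\frac{q\,b(Q')-\pi}{2K}-\frac1{2\sqrt{\omega T}}.$$
Build the unprimed world from $(I,\varepsilon^*)$. Build the primed world from $(I',\varepsilon')$, where $\varepsilon'$ is uniform and independent of everything else. The observed-data law is that of the first model. Since $\mathbb EB'=0$, the $k$th coordinate of $\theta$ is $\mathbb E\langle w^{(k)},\varepsilon^*\rangle$. ∎

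### C.3. Proofs of the Corollaries

Models with the same observed-data law have the same $\beta$, so the ambiguity is at most $2\Delta$. If $h(Q_T)+h(Q_T')\to0$, then $\Delta\to0$ by Proposition 1. Conversely, if the ambiguity tends to zero, Theorem 2 forces $b(Q_T)$ and $b(Q_T')$ to zero. The bound $h\le\sqrt{2b}$ completes the proof of Corollary 1.

Corollary 2 follows from Theorem 1 and the identity
$$(B-B')-\{\hat\xi-g(X)\}=(B-\hat\xi)-(B'-\hat\xi')-\{\hat\xi'-g(X)\}.\qquad∎$$

## Appendix D. Proof of Theorem 3

**Upper bound.** Put $u_t=D_t-I_t\delta_t$, and define $u'_t$ likewise. By (1),
$$\gamma_t:=s_t\{\vartheta_t-(\delta_t-\delta'_t)\}=\mathbb E\{I'_t(u_t-z_t)\}-\mathbb E\{I_t(u'_t-z'_t)\}.$$
Fix a deterministic $g\in\mathbb R^T$ with $\|g\|=1$, and decompose $u$ by Lemma A.4. The martingale difference sequences $gx^{(j)}$ and $gz$ have norms at most $a_j$ and $L$. Lemma A.3 gives
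$$\mathbb E|\langle I',g(u-z)\rangle|\le(2\kappa+L)\sqrt{8\nu}+\kappa\le7(\kappa+L)\sqrt\nu.$$
The same holds with the worlds exchanged. Thus $\langle g,\gamma\rangle\le14(\kappa+L)\sqrt\nu$ for every unit vector $g$, which proves the bound.

**Lower bound.** Let $T_0=\lfloor T/2\rfloor$, $M=\min(\lfloor\nu\rfloor,T_0)$ and $\ell=\lfloor T_0/M\rfloor$. Then $M\ge\nu/3$ and $\ell\ge T/(6M)$. Divide the last $M\ell$ decision points into $M$ blocks of length $\ell$.

Take independent uniform sign vectors $\varepsilon$ and $\varepsilon'$. Put $I\equiv1$, and let $I'_t=1$ before the blocks. Make a whole block eligible under $I'$ if its sum of $\varepsilon$ is positive, and ineligible if the sum is negative. Break ties with independent fair coins. Then $N(I')\le1+\lfloor M/2\rfloor\le M\le\nu$.

Build sign worlds from $(I,\varepsilon)$ and $(I',\varepsilon')$, and call this the *block model*. Here $D=\varepsilon$ and $D'=I'\varepsilon'$, so $\delta_t=\delta_t'=0$ and $\kappa=1$.

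Let $\mu_\ell=\mathbb E|\varepsilon_1+\dots+\varepsilon_\ell|$. The sum has second moment $\ell$ and fourth moment at most $3\ell^2$, so Hölder's inequality gives $\mu_\ell\ge\sqrt{\ell/3}$. For $t$ in a block, symmetry gives $\gamma_t=\mathbb E(I'_t\varepsilon_t)=\mu_\ell/(2\ell)$. Hence $\|\gamma\|^2\ge M/12\ge\nu/36$. ∎

## Appendix E. Proofs for Estimation and Inference

### E.1. Proof of Theorem 4

**(a)** On $\mathcal E$,
$$B-\hat\xi=G(II')^{-1}\frac1T\sum_tI'_tf_t(\hat e_t-z_t).$$
By the definition of $\Phi_\lambda$,
$$\|B-\hat\xi\|\le\frac1{\omega T}\sum_k\left\{\Phi_\lambda(f^{(k)}\hat e)+\Phi_\lambda(f^{(k)}z)+2\lambda N(I')\right\}.$$
Add the corresponding inequality for the primed world. The sum of the left sides never exceeds $4R$, and on $\mathcal E^c$ one of $\Psi,\Psi'$ equals $4R$. Hence, on the whole sample space,
$$\|B-\hat\xi\|+\|B'-\hat\xi'\|\le\Psi+\Psi'+\frac1{\omega T}\sum_k\{\Phi_\lambda(f^{(k)}z)+\Phi_\lambda(f^{(k)}z')\}.$$
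Lemma A.3, with $\sigma^2=L^2T$, gives
$$\|\theta-\beta\|\le\mathbb E\Psi+\mathbb E\Psi'+\frac{4KL^2}{\omega\lambda}.\tag{8}$$

On an observed record, let $V^\pm=(W-W')a^\top\hat\xi\pm(W+W')\Psi$. By Assumption 1(c), $\mathbb EV^\pm=a^\top\beta\pm(\mathbb E\Psi+\mathbb E\Psi')$. Each $V^\pm$ lies in an interval of length $10\bar wR$. Apply Hoeffding's inequality at level $\alpha/2$ to the upper tail of $\mathbb P_nV^-$ and to the lower tail of $\mathbb P_nV^+$. Together with (8), this proves coverage.

**(b)** Since $\mathbb E(W-W')^2\le\bar w\,\mathbb E(W+W')=2\bar w$, we have $\mathbb E\|\hat\beta-\beta\|\le R\sqrt{2\bar w/n}$. Theorem 1 and Proposition 1 then give the bound on $\mathbb E\|\hat\beta-\theta\|$.

It remains to bound $\mathbb E\Psi$; the primed world is treated identically. The definition of $\Phi$ implies
$$\Phi_{\lambda_1+\lambda_2}(x+x')\le\Phi_{\lambda_1}(x)+\Phi_{\lambda_2}(x'),\qquad \Phi_\lambda(x+x')\le\Phi_\lambda(x)+\sum_t|x'_t|.$$
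In the decomposition of Lemma A.4, discard the terms with $a_j=0$ and divide $\lambda$ among the rest in proportion to $a_j$. Lemma A.3 gives
$$\mathbb E\Phi_\lambda(f^{(k)}u)\le\frac{2T(\sum_ja_j)^2}\lambda+\kappa\le\frac{8\kappa^2T}\lambda+\kappa.$$
By (5) and (7),
$$\mathbb E\big(\|\hat\xi-\xi\|\,1\{I\in\mathcal A\}\big)\le\frac K\omega\left(\frac{3\kappa}{\sqrt T}+r\right).$$
Since $\hat e_t=u_t+v_t-I_tf_t^\top(\hat\xi-\xi)$ and $\|f_t\|\le\sqrt K$,
$$\frac1T\mathbb E\big[\Phi_\lambda(f^{(k)}\hat e)\,1\{I\in\mathcal A\}\big]\le\frac{8\kappa^2}\lambda+\frac\kappa T+r+\frac{K^{3/2}}\omega\left(\frac{3\kappa}{\sqrt T}+r\right).$$
Records with $I\notin\mathcal A$ contribute at most $4R\pi$ to $\mathbb E\Psi$. Finally, $1/\lambda=\lambda\nu/T=\sqrt{\nu/T}\ge T^{-1/2}$. Substitution into (4) completes the proof. ∎

### E.2. Proof of Theorem 5

We use Le Cam's two-point argument. Suppose two models have values of $\theta$ that differ by $\eta$, and laws of the full sample within total variation distance $1/4$. Then every estimator has mean absolute error at least $3\eta/8$ under one of them. An interval with coverage $3/4$ under both contains both values with probability at least $1/4$ under either, so its expected length is at least $\eta/4$. It suffices to give one such pair for each term of the rate.

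For the term $\sqrt{\nu/T}$, take the block model of Appendix D, which belongs to the class. Given $I'$, the mean of $\langle I',\varepsilon\rangle$ is $\mu_\ell$ times the number of eligible blocks. Also $\mathbb EB'=0$. Therefore
$$\theta=\mathbb E\frac{\langle I',\varepsilon\rangle}{\sum_tI'_t}\ge\frac{M\mu_\ell}{2T}\ge\frac1{15}\sqrt{\frac\nu T}.$$
Now draw $I'$ from the same law independently of $(\varepsilon,\varepsilon')$. This gives a model in the class with the same observed-data law and $\theta=0$.

For the term $n^{-1/2}$, take $I\equiv I'\equiv1$. Use sign worlds with $\varepsilon_t=\xi$ and $\varepsilon_t'=\xi'$ for all $t$, where $\xi$ and $\xi'$ are independent signs and $\mathbb E\xi'=0$. Then $D_t=\xi$ and $D'_t=\xi'$, so these models belong to the class, and $\theta=\mathbb E\xi$. Compare $\mathbb E\xi=\eta$ with $\mathbb E\xi=0$, where $\eta=1/(3\sqrt n)$. By data processing, the Kullback–Leibler divergence between the sample laws is at most $n\eta^2=1/9$. Pinsker's inequality bounds their total variation distance by $1/\sqrt{18}<1/4$. ∎

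## References

Barnatchez, K., Butler, W., Geller, J. A. and Stuart, E. A. (2026). Characterizing survivor principal strata over time: Identification, efficient estimation, and sensitivity analysis. arXiv:2609.37821.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *J. Amer. Statist. Assoc.* **113** 1112–1121.

Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. *J. R. Stat. Soc. Ser. B* **79** 757–777.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* **58** 21–29.

Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* **1** 1–49.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

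Kwapień, S. and Woyczyński, W. A. (1992). *Random Series and Stochastic Integrals: Single and Multiple.* Birkhäuser, Boston.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Rev. Econ. Stud.* **76** 1071–1102.

Li, M., Nahum-Shani, I. and Dempsey, W. (2026). Evaluating time-varying treatment effects in hybrid SMART-MRT designs. arXiv:2602.21383.

Little, R. J. A. (1995). Modeling the drop-out mechanism in repeated-measures studies. *J. Amer. Statist. Assoc.* **90** 1112–1121.

Łochowski, R. M. (2013). On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions. *Colloq. Math.* **132** 121–138.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* **3** 829–839.

Molenberghs, G., Beunckens, C., Sotto, C. and Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *J. R. Stat. Soc. Ser. B* **70** 371–388.

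Nahum-Shani, I. et al. (2023). Design of experiments with sequential randomizations on multiple timescales: The hybrid experimental design. arXiv:2302.09046.

Ober-Reynolds, D. (2023). Estimating functionals of the joint distribution of potential outcomes with optimal transport. arXiv:2311.09435.

Pisier, G. and Xu, Q. (1988). The strong $p$-variation of martingales and orthogonal series. *Probab. Theory Related Fields* **77** 497–514.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* **66** 302–323.

Wang, L., Zhou, X.-H. and Richardson, T. S. (2017). Identification and estimation of causal effects with outcomes truncated by death. *Biometrika* **104** 597–612.

Wu, M. C. and Bailey, K. R. (1989). Estimation and comparison of changes in the presence of informative right censoring: Conditional linear model. *Biometrics* **45** 939–955.

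Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *J. Educ. Behav. Stat.* **28** 353–368.

Zhao, R., Stensrud, M. and Wang, L. (2026). Causal inference for all: Marginal estimands for outcomes truncated by death. arXiv:2607.00222.
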